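# Limits of Matricization for Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-mode higher-order SVD of Wang and Song decomposes an orthogonally decomposable tensor of order $k$ and dimension $d$ under arbitrary noise of spectral norm $O(d^{-(k-2)/2})$. Against Gaussian noise, matrix methods tolerate the much larger level $d^{-(k-2)/4}$, up to logarithms. We prove that no linear or quadratic matricization carries this advantage over to the worst case. For every such map into $N\times N$ matrices, some noise tensor of norm $O((\log N/d)^{(k-2)/2})$ masks a typical unit signal. The bound is sharp up to a constant for all $d^k\le N\le e^d$, and it extends to adaptively chosen maps. Among methods that rely on perturbation bounds for polynomially many such matrices of polynomial size, the tolerance of the two-mode unfolding can therefore be improved by a factor of order $(\log d)^{(k-2)/2}$ and no more.

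## 1 Introduction

Moment methods for latent variable models often end with the task of recovering orthonormal vectors $u_1,\dots,u_r\in\mathbb R^d$ from

$$\widetilde{\mathcal T}=\mathcal T+\mathcal E,\qquad \mathcal T=\sum_{j=1}^r\lambda_ju_j^{\otimes k},\qquad \|\mathcal E\|_\sigma\le\varepsilon, \tag{1}$$

where nothing is known about the symmetric tensor $\mathcal E$ beyond its spectral norm [1]. Suppose the weights $\lambda_j$ are of order one. With unlimited computation, a small constant $\varepsilon$ can be tolerated [2, 3]. Wang and Song [4] work with the SVD of the $d^2\times d^{k-2}$ unfolding of $\widetilde{\mathcal T}$ and require $\varepsilon\lesssim d^{-(k-2)/2}$. The reason is that unfolding may enlarge the norm of the noise by a factor $d^{(k-2)/2}$ [5]. It is natural to ask whether a better matrix would avoid this loss.

There are many candidates. Balanced unfoldings [6], quadratic matrices derived from sum-of-squares proofs [7, 8] and Kikuchi matrices [9] reach $\varepsilon\approx d^{-(k-2)/4}$ for a single factor in Gaussian noise. Lower bounds derived from that model, such as the low-degree analysis in [10], must therefore stop at the exponent $(k-2)/4$. The same gap appears in the approximation of the spectral norm. Sphere coverings achieve the factor $(d/\log d)^{(k-2)/2}$ [11], while the conditional lower bound of Tang, Han and Zhang [12] has exponent $(k-2)/4$. Larger losses are known for particular unfoldings [3, 5] and for fixed linear programs [13], but these results do not apply to a general matrix built from the tensor.

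In this paper we determine the exact order of the loss for all matrices whose entries are linear or quadratic forms in the tensor. At size $N$ it is $(d/\log N)^{(k-2)/2}$. The result is unconditional, and in the linear case it holds for signals of every rank up to $d$. For entries of degree $D\le k-1$, we show that the exponent $(k-2)/2$ can drop by at most $(D-1)/4$. These are statements about matricizations and their perturbation analysis. They are not lower bounds for all polynomial-time algorithms.

The question is a metric analogue of the barriers for rank methods in [14]. Our starting point is the principle that a matrix-valued Gaussian chaos is controlled by flattenings of its coefficients [15, 16]. The iterated Khintchine inequality behind that principle costs $(\log N)^{k/2}$, which is too much for a sharp result. We replace it by a comparison inequality that merges Gaussian vectors into Gaussian tensors and saves a factor $\sqrt{\log N}$ for each tensor formed. Products of these tensors then serve as the noise.

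Section 2 fixes notation. Section 3 compares the tensor spectral norm with the norms of matricizations, and Section 4 derives the optimal noise tolerance. All proofs are in Section 5.

## 2 Preliminaries

Throughout, $k\ge3$ and $d\ge3$. The letters $c,C$ denote positive constants that depend only on $k$ unless we say otherwise. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbf I$ for the identity matrix. The *spectral norm* of a real tensor is

$$\|\mathcal X\|_\sigma=\max_{|x_1|=\dots=|x_k|=1}|\mathcal X(x_1,\dots,x_k)|.$$

On the space $\mathcal S^k$ of symmetric order-$k$ tensors over $\mathbb R^d$, Banach's theorem allows us to take $x_1=\dots=x_k$. The signal in (1) has norm $\max_j|\lambda_j|$. As in [4], the distance between unit vectors is $\operatorname{Loss}(a,b)=\min(|a-b|,|a+b|)$.

**Definition 2.1 (Matricization).** A *matricization of degree $D$ and size $N$* is a map $\Phi:\mathcal S^k\to\mathbb R^{N\times N}$ whose entries are homogeneous polynomials of degree $D$. Its norm is

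$$\|\Phi\|=\max_{\mathcal E\in\mathcal S^k,\ \|\mathcal E\|_\sigma\le1}\|\Phi(\mathcal E)\|_\sigma .$$

Rectangular matrices are included by padding with zeros. Three families of examples are worth keeping in mind.

1. Unfoldings, partial traces and even-order Kikuchi matrices have degree one.
2. For a unit vector $x$, the *slice* $\Phi_x(\mathcal T)=\mathcal T(\mathbf I,\mathbf I,x,\dots,x)$ has degree one, size $d$ and norm one.
3. For $k=3$, the matrices $\sum_iT_i\otimes T_i$ and $\sum_i\operatorname{tr}(T_i)T_i$ of [7, 8], formed from the coordinate slices $T_i$, have degree two.

**Remark 2.1.** The definition places no symmetry, sparsity or computability requirement on $\Phi$.

## 3 Tensor vs. Matrix Spectral Norms

A perturbation argument based on $\Phi$ compares the signal $\Phi(\mathcal T)$ with the image of the noise, whose norm can be as large as $\|\Phi\|\varepsilon^D$. We therefore study the ratio $\|\Phi(\mathcal T)\|_\sigma/\|\Phi\|$.

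### 3.1 Linear and Quadratic Matricizations

**Theorem 3.1 (Linear Maps).** *Let $\Phi$ have degree one and size $N$, and let $q\ge\max(1,\log N)$. Let $\mathcal T=\sum_{j=1}^d\lambda_ju_j^{\otimes k}$, where the $\lambda_j\in[-1,1]$ are fixed and the $u_j$ are the columns of a Haar-distributed orthogonal matrix. With probability at least $1-e^{-q}$,*

$$\|\Phi(\mathcal T)\|_\sigma\le C\,(q/d)^{(k-2)/2}\,\|\Phi\|.$$

Zero weights are allowed, so every rank is covered with the same constant. For a single factor, passing to degree two gains nothing.

**Theorem 3.2 (Quadratic Maps).** *Let $\Phi$ have degree two and size $N$, let $q\ge\max(1,\log N)$, and let $u$ be uniform on the unit sphere. With probability at least $1-e^{-q}$,*

$$\|\Phi(u^{\otimes k})\|_\sigma\le C\,(q/d)^{k-2}\,\|\Phi\|.$$

It follows that one noise tensor, chosen without knowledge of $u$, masks almost every signal.

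**Corollary 3.1 (Masking).** *Let $\Phi$ have degree $D\le2$ and size $N$, and take $q$ and $u$ as in Theorem 3.2. Let $0<\rho\le1$ and $\varepsilon=\rho^{-1}(q/d)^{(k-2)/2}$. There is a fixed $\mathcal E\in\mathcal S^k$ with $\|\mathcal E\|_\sigma=\varepsilon$ such that, with probability at least $1-2e^{-q}$,*

$$\|\Phi(u^{\otimes k}+\mathcal E)-\Phi(\mathcal E)\|_\sigma\le C\rho\,\|\Phi(\mathcal E)\|_\sigma .$$

Both theorems are sharp. Define the *distortion* of a nonzero $\Phi$ to be $\big(\|\Phi\|/\min_{\|\mathcal T\|_\sigma=1}\|\Phi(\mathcal T)\|_\sigma\big)^{1/D}$.

**Corollary 3.2 (Optimal Distortion).** *Let $D\in\{1,2\}$ and $d^k\le N\le e^d$. The least distortion of a matricization of degree $D$ and size $N$ lies between $c(d/\log N)^{(k-2)/2}$ and $C(d/\log N)^{(k-2)/2}$.*

The upper bound here is the sphere covering construction of [11]. The corollary shows that no linear embedding into matrices of the same size improves on it.

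### 3.2 Matricizations of Higher Degree

**Theorem 3.3.** *Let $\Phi$ have degree $D$ and size $N$, and put $m=\min(k,D+1)$. Take $q$ and $u$ as in Theorem 3.2. With probability at least $1-e^{-q}$,*

$$\|\Phi(u^{\otimes k})\|_\sigma\le C_{k,D}\Big(q^{k/2}\,d^{-(2k-2-m)/4}\Big)^D\|\Phi\|.$$

For $D\le k-1$, the exponent $(2k-2-m)/4$ equals $(k-2)/2-(D-1)/4$. A matricization of polynomial size thus needs degree at least $k-1$ to attain the Gaussian exponent against arbitrary noise.

## 4 Optimal Noise Tolerance via Adaptive Matricization

Decomposition algorithms usually form several matrices, each depending on the earlier ones. The algorithm of [4] begins with an unfolding and later contracts $\widetilde{\mathcal T}$ with vectors it has computed. The power method [1] uses contractions throughout. Their analyses control the noise through its worst-case effect on each of these matrices. The following definition isolates that kind of reasoning.

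**Definition 4.1.** A *$(Q,N)$-spectral method* is a randomized algorithm that learns about the signal $\mathcal T$ only through at most $Q$ adaptive queries, and then outputs at most $d$ unit vectors. A query is a matricization $\Phi$ of degree one or two and size at most $N$. A *legal answer* is any matrix $M$ with

$$\|M-\Phi(\mathcal T)\|_\sigma\le\max_{\|\mathcal E\|_\sigma\le\varepsilon}\|\Phi(\mathcal T+\mathcal E)-\Phi(\mathcal T)\|_\sigma. \tag{2}$$

Computation between queries is unrestricted.

The matrix $\Phi(\widetilde{\mathcal T})$ is always a legal answer. Hence a method that succeeds for all legal answers solves (1).

### 4.1 Algorithm

The optimal tolerance is attained by random slices, an idea used for initialization in [17] and [18, Section 10]. We include a short version to show that our lower bound is tight.

> **Algorithm 1: Random Slices**
>
> 1. Repeat $R$ times:
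>    - Draw a uniform unit vector $x$ and query $\Phi_x$. Let $v$ be a top left singular vector of the answer.
>    - Query $\Phi_v$. If the two largest singular values of the answer differ by at least $1/2$, record its top left singular vector.
> 2. Output a maximal set of recorded vectors with pairwise Loss at least $1$.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Upper Bound).** *Suppose $1\le\lambda_j\le\kappa$ in (1), and let $\log d\le q\le d$. There are constants $c,C$, depending only on $k$ and $\kappa$, with the following property. If $\varepsilon\le c(q/d)^{(k-2)/2}$ and $R\ge e^{Cq}$, then with probability at least $1-1/d$, for all legal answers, Algorithm 1 outputs exactly $r$ vectors. After relabeling, they satisfy $\operatorname{Loss}(\hat u_j,u_j)\le3\varepsilon$.*

The main result of this section is the converse. Above the threshold, a spectral method does no better than guessing.

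**Theorem 4.2 (Lower Bound).** *There is a constant $C$ with the following property. Suppose*

$$\varepsilon\ge C\left(\frac{\log(QNd)}{d}\right)^{(k-2)/2},$$

*and let $\mathcal T=\sum_{j=1}^ru_j^{\otimes k}$ have Haar-distributed orthonormal factors. Consider any $(Q,N)$-spectral method, and assume that $r=1$ or that all its queries are linear. There is a legal way of answering such that, with probability at least $1-3/d$, every output vector $\hat u$ satisfies*

$$\max_{j\le r}|\langle\hat u,u_j\rangle|\le\sqrt{6\log d/d}.$$

For polynomial $Q$ and $N$, the best tolerance is therefore of order $(\log d/d)^{(k-2)/2}$. Raising the tolerance of [4] by a factor $d^{\delta}$ requires $\log(QNd)\ge c\,d^{2\delta/(k-2)}$.

## 5 Proofs

For a random matrix $X$, write $\|X\|_{L^p}=(\mathbb E\|X\|_\sigma^p)^{1/p}$. For a random vector, use the Euclidean norm instead.

In Theorems 3.1–3.3 we may round $q$ up to an integer. By Markov's inequality, it then suffices to prove each bound for the $L^{2q}$ norm. In Theorems 3.1 and 3.2 we may also assume that $q\le d$ and that $d$ exceeds any given constant, because the left sides never exceed $\|\Phi\|$.

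### 5.1 Auxiliary Theorems

Let $\|\mathcal X\|_{\mathbb C}$ be the spectral norm with the maximum taken over complex unit vectors. A *standard* Gaussian tensor has independent real or circular complex Gaussian entries $z$ with $\mathbb Ez=0$ and $\mathbb E|z|^2=1$. We use five standard facts.

**(F1) Products.** The norm $\|\cdot\|_{\mathbb C}$ is multiplicative under outer products, and $\|\mathbf I\|_{\mathbb C}=1$. If $H_{l,\alpha}$ denotes the $\alpha$th slice of $H_l$ along its last mode, then

$$\Big\|\sum_{\alpha_1,\dots,\alpha_m}F_{\alpha_1\dots\alpha_m}H_{1,\alpha_1}\otimes\dots\otimes H_{m,\alpha_m}\Big\|_{\mathbb C}\le\|F\|_{\mathbb C}\prod_l\|H_l\|_{\mathbb C}.$$

Indeed, contracting the other modes of $H_l$ with unit vectors leaves a vector of length at most $\|H_l\|_{\mathbb C}$.

**(F2) Polarization.** Let $B$ be the symmetric $D$-linear map with $B(\mathcal T,\dots,\mathcal T)=\Phi(\mathcal T)$. Define a linear map $A$ on tensors of order $kD$ by

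$$A(\mathcal X_1\otimes\dots\otimes\mathcal X_D)=B(\operatorname{Sym}\mathcal X_1,\dots,\operatorname{Sym}\mathcal X_D),$$

where Sym averages over permutations of the modes, and extend $A$ complex-linearly. Then $A(g^{\otimes kD})=\Phi(g^{\otimes k})$ for $g\in\mathbb R^d$. The polarization identity, applied to real and imaginary parts, gives

$$\|A(\mathcal X_1\otimes\dots\otimes\mathcal X_D)\|_\sigma\le\frac{(2D)^D}{D!}\|\Phi\|\prod_v\|\mathcal X_v\|_{\mathbb C}.$$

**(F3) Gaussian tensors.** If $G$ is a standard Gaussian tensor with $m$ modes of length $d$, then $(\mathbb E\|G\|_{\mathbb C}^p)^{1/p}\le C_m(\sqrt d+\sqrt p)$ for $p\ge1$. This follows from a union bound over a $1/(2m)$-net in each mode.

**(F4) Hypercontractivity** [19, Chapter 5]. A polynomial $f$ of degree at most $\Delta$ in real Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{\Delta/2}\|f\|_{L^2}$ for $p\ge2$. Minkowski's inequality in $L^{p/2}$ extends this to $f$ with values in a real or complex Euclidean space.

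**(F5) Weyl and Wedin** (see [4, Corollary 6.1]). Suppose the two largest singular values of $M$ differ by $\gamma$, and $\|M'-M\|_\sigma\le\varepsilon<\gamma/2$. Then those of $M'$ differ by at least $\gamma-2\varepsilon$. The top left singular vectors of $M$ and $M'$ are within Loss $\sqrt2\,\varepsilon/(\gamma-\varepsilon)$.

### 5.2 A Comparison Inequality for Gaussian Chaos

Let $A$ be any linear map from $(\mathbb R^\nu)^{\otimes K}$ to $\mathbb R^{N\times N}$, extended complex-linearly. Let $g$ be a standard Gaussian vector in $\mathbb R^\nu$, and let $q\ge\max(1,\log N)$ be an integer.

A *pattern* $\pi=(\Gamma,S,S')$ partitions the $K$ modes into a collection $\Gamma$ of pairs and two sets $S,S'$, any of which may be empty. Write $s=|S|$ and $t=|S'|$. Let $\delta_\Gamma$ be the outer product of identity matrices placed on the pairs. For multi-indices $i\in[\nu]^S$ and $i'\in[\nu]^{S'}$, put

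$$A_\pi[i,i']=A(\delta_\Gamma\otimes e_i\otimes e_{i'}).$$

Here $e_i,e_{i'}$ are coordinate tensors, and each factor occupies its designated modes.

Let $\eta$ and $\xi$ be symmetric tensors of orders $s+n$ and $t+n$ whose entries are vectors in $\mathbb R^N$. Define

$$\Lambda_{\pi,n}(\eta,\xi)=\sum_{i,i'}\sum_{j\in[\nu]^n}\xi[i',j]^TA_\pi[i,i']\,\eta[i,j],\qquad \beta_{\pi,n}=\max_{|\eta|=|\xi|=1}|\Lambda_{\pi,n}(\eta,\xi)|.$$

The first lemma is a form of the iterated Khintchine inequality [15, 16] that retains the symmetry of $\eta$ and $\xi$.

**Lemma 5.1.** $\displaystyle\|A(g^{\otimes K})\|_{L^{2q}}\le C_K\max_\pi\max_{0\le n\le Kq}(n+1)^{(s+t)/2}\beta_{\pi,n}.$

*Proof.* Put $X=A(g^{\otimes K})$, and let $\beta$ be the double maximum. Let $f,h$ be $\mathbb R^N$-valued polynomials in $g$ of degree at most $Kq$. Expand $f$ in Wick products:

$$f=\sum_m(m!)^{-1/2}\sum_{j\in[\nu]^m}\eta_m[j]\,{:}g_{j_1}\cdots g_{j_m}{:}\,.$$

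Here each $\eta_m$ is symmetric and $\|f\|_{L^2}^2=\sum_m|\eta_m|^2$. Expand $h$ in the same way, with coefficients $\xi_m$.

By the diagram formula [19, Chapter 3], $\mathbb E\,h^TXf$ is a sum over pairings of the Gaussian factors in which no pair lies inside a Wick product. Each factor of $g^{\otimes K}$ is paired with another such factor, with a factor of $f$, or with a factor of $h$. These three cases define $\Gamma$, $S$ and $S'$. The remaining factors form $n$ pairs between $f$ and $h$. For given $\pi$ and $n$ there are $(n+s)!\,(n+t)!/n!$ pairings, and by symmetry they contribute equally. Thus

$$\mathbb E\,h^TXf=\sum_\pi\sum_n\frac{\sqrt{(n+s)!\,(n+t)!}}{n!}\,\Lambda_{\pi,n}(\eta_{n+s},\xi_{n+t}).$$

The coefficient is at most $(n+K)^{(s+t)/2}$. Cauchy–Schwarz in $n$ gives

$$|\mathbb E\,h^TXf|\le C_K\beta\|f\|_{L^2}\|h\|_{L^2}.$$

In particular, on polynomials of degree at most $K(q-1)$, multiplication by $X$ or $X^T$ increases the $L^2$ norm by a factor of at most $C_K\beta$.

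Let $X_q=\cdots XX^TX$ be the alternating product with $q$ factors. Then

$$\mathbb E\|X\|_\sigma^{2q}\le\mathbb E\operatorname{tr}(X^TX)^q=\sum_{a=1}^N\|X_qe_a\|_{L^2}^2\le N(C_K\beta)^{2q}.$$

Since $N^{1/(2q)}\le\sqrt e$, the lemma follows. ∎

We next exploit the symmetry. A *block tensor* on a nonempty set of modes is a random tensor $Z$ of one of two types:

- **Type I:** a standard complex Gaussian tensor.
- **Type II:** $Z=d^{-1/2}\sum_{\alpha=1}^dY_\alpha\otimes Y'_\alpha$. Here the modes are split into two parts, and the $Y_\alpha$ and $Y'_\alpha$ are independent standard complex Gaussian tensors on those parts. A tensor on an empty part is a scalar.

Let $\zeta$ be a symmetric tensor of the same order as $Z^{\otimes m}$. With $\langle\cdot,\cdot\rangle$ denoting the bilinear pairing, we have

$$\mathbb E\big[Z^{\otimes m}\langle\zeta,\overline Z^{\otimes m}\rangle\big]=c_m\zeta,\qquad c_{m+1}\ge(m+1)c_m>0. \tag{3}$$

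For Type I, Wick's formula gives $m!$ terms. Each permutes the modes of $\zeta$, so $c_m=m!$. For Type II, the $Y$'s and the $Y'$'s are paired with their conjugates by two permutations $\tau,\tau'$ of $[m]$. The corresponding term again permutes the modes of $\zeta$, and the sum over the indices $\alpha$ gives it weight $d^{\operatorname{cyc}(\tau^{-1}\tau')-m}$, where cyc counts cycles. Summing gives $c_m=m!\prod_{l=0}^{m-1}(1+l/d)$.

**Proposition 5.1 (Comparison).** *For each pattern $\pi$, partition $S\cup S'$ into $b=b(\pi)$ nonempty blocks, each contained in $S$ or in $S'$. Place independent block tensors $Z_1,\dots,Z_b$ on them, and put $W_\pi=\delta_\Gamma\otimes Z_1\otimes\dots\otimes Z_b$. Then*

$$\|A(g^{\otimes K})\|_{L^{2q}}\le C_K\max_\pi\ q^{(s+t-b)/2}\,\|A(W_\pi)\|_{L^{2q}}.$$

*Proof.* Since $b\le s+t$, Lemma 5.1 reduces the claim to

$$\beta_{\pi,n}\le C_K(n+1)^{-b/2}\|A(W_\pi)\|_{L^{2q}}\qquad(n\le Kq). \tag{4}$$

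Fix symmetric $\eta,\xi$ with $|\eta|=|\xi|=1$, and let $m=\lfloor n/K\rfloor$. Split the shared multi-index as $j=(j_0,j_1,\dots,j_b)$, where for $l\ge1$ the part $j_l$ has $m$ times as many entries as block $l$ has modes. This is possible because $m(s+t)\le n$. Let $i_l$ be the part of $(i,i')$ on block $l$. Write $l\sim S$ or $l\sim S'$ according to which set contains that block. Define

$$f[j_0]=\sum_{i,j_1,\dots,j_b}\eta[i,j]\prod_{l\sim S}\overline Z_l^{\otimes(m+1)}[i_l,j_l]\prod_{l\sim S'}Z_l^{\otimes m}[j_l],$$

$$h[j_0]=\sum_{i',j_1,\dots,j_b}\xi[i',j]\prod_{l\sim S}Z_l^{\otimes m}[j_l]\prod_{l\sim S'}\overline Z_l^{\otimes(m+1)}[i_l,j_l].$$

Consider $h[j_0]^TA(W_\pi)f[j_0]$. For $l\sim S$, it contains $m+1$ copies of $\overline Z_l$, all contracted with $\eta$. It also contains $m+1$ copies of $Z_l$, one from $W_\pi$ and $m$ from $h$. For $l\sim S'$ the same holds with the roles of $(\eta,f)$ and $(\xi,h)$ exchanged. Applying (3) to each $Z_l$, with constants $c_{l,m}$, we get

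$$\mathbb E\sum_{j_0}h[j_0]^TA(W_\pi)f[j_0]=\Lambda_{\pi,n}(\eta,\xi)\prod_lc_{l,m+1}.$$

Regard $f$ and $h$ as vectors by stacking over $j_0$. Then (3) also gives

$$\|f\|_{L^2}^2\|h\|_{L^2}^2=\prod_lc_{l,m}\,c_{l,m+1}.$$

Let $p=4q/(2q-1)$, so that $2/p+1/(2q)=1$ and $p-1\le1+2/q$. In the underlying real Gaussian variables, $f$ and $h$ have degree at most $2b(m+1)\le4Kq$. By (F4), their $L^p$ norms are at most $e^{4K}$ times their $L^2$ norms. Hölder's inequality now yields

$$|\Lambda_{\pi,n}(\eta,\xi)|\le e^{8K}\|A(W_\pi)\|_{L^{2q}}\prod_l\sqrt{c_{l,m}/c_{l,m+1}}\le e^{8K}(m+1)^{-b/2}\|A(W_\pi)\|_{L^{2q}}.$$

Since $m+1\ge(n+1)/K$, this proves (4). ∎

### 5.3 Proof of Theorem 3.1

**Step 1: Gaussian factors.** Let $G$ be a real standard Gaussian $d\times d$ matrix with columns $g_j$. We claim that every linear matricization $\Phi$ of size $N$ satisfies

$$\Big\|\Phi\Big(\sum_j\lambda_jg_j^{\otimes k}\Big)\Big\|_{L^{2q}}\le Cd\,q^{(k-2)/2}\|\Phi\|. \tag{5}$$

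View $G$ as a vector $g\in\mathbb R^{d^2}$. For a tensor $\mathcal X$ with modes of length $d^2$, let $\mathcal X^{(j)}$ be obtained by restricting every mode to the coordinates of column $j$. Put

$$A(\mathcal X)=\Phi\Big(\operatorname{Sym}\sum_j\lambda_j\mathcal X^{(j)}\Big).$$

The matrix in (5) is then $A(g^{\otimes k})$.

For each pattern, use $b=\min(2,s+t)$ blocks of Type I. If $S$ and $S'$ are both nonempty, they are the blocks. Otherwise split $S\cup S'$ arbitrarily. In all cases $s+t-b\le k-2$. We have

$$\sum_j\lambda_jW_\pi^{(j)}=\mathbf I^{\otimes|\Gamma|}\otimes\sum_j\lambda_jZ_1^{(j)}\otimes\dots\otimes Z_b^{(j)}.$$

For fixed $l$, the tensors $Z_l^{(1)},\dots,Z_l^{(d)}$ use disjoint entries of $Z_l$. They are therefore the slices of a standard Gaussian tensor $\widehat Z_l$ whose modes have length $d$. By Cauchy–Schwarz in $j$, the displayed tensor has norm at most $d^{1-b/2}\prod_l\|\widehat Z_l\|_{\mathbb C}$ for each $b\in\{0,1,2\}$. Since $q\le d$, facts (F2) and (F3) give $\|A(W_\pi)\|_{L^{2q}}\le Cd\|\Phi\|$. Proposition 5.1 proves (5).

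**Step 2: Harmonic projections.** Identify $\mathcal X\in\mathcal S^k$ with the form $\mathcal X(x,\dots,x)$. Recall the decomposition

$$\mathcal S^k=\bigoplus_{0\le l\le k/2}|x|^{2l}\mathcal H_{k-2l},$$

where $\mathcal H_m$ is the space of harmonic forms of degree $m$ [20, Chapter 1]. The associated projections $\Pi_l$ commute with orthogonal transformations.

We show that $\|\Pi_l\mathcal X\|_\sigma\le C\|\mathcal X\|_\sigma$. The Laplacian of the form is $k(k-1)\sum_i\mathcal X(e_i,e_i,x,\dots,x)$. Hence the operator $J=d^{-1}|x|^2\Delta$ has norm at most $k^2$ on $(\mathcal S^k,\|\cdot\|_\sigma)$. On the $l$th summand it acts as the scalar

$$\theta_l=2l(d+2k-2l-2)/d.$$

Whenever $2l+2\le k$, we have $\theta_{l+1}-\theta_l=2+4(k-2l-2)/d\ge2$. The bound now follows from $\Pi_l=\prod_{l'\ne l}(J-\theta_{l'})/(\theta_l-\theta_{l'})$.

**Step 3: Orthonormal factors.** Write $G=UP$ with $P=(G^TG)^{1/2}$. The matrix $U$ is Haar distributed and independent of $P$, and the law of $P$ is invariant under orthogonal conjugation. We take $u_j=Ue_j$.

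Fix $l$ and put $m=k-2l$. For $v\in\mathbb R^d$, write $\Pi_l(v^{\otimes k})=|x|^{2l}Y_v(x)$. By equivariance and homogeneity, there are constants $a_i$ with

$$Y_v(x)=\sum_ia_i\langle v,x\rangle^{m-2i}|x|^{2i}|v|^{2l+2i}.$$

If $Y_{e_1}=0$, the identity (6) below is trivial. Otherwise $a_0\ne0$, because a nonzero harmonic form is not divisible by $|x|^2$.

Now let $v=Pe_1$. The harmonic form $\mathbb EY_v$ is invariant under the stabilizer of $e_1$. Such forms make up a one-dimensional subspace of $\mathcal H_m$, so $\mathbb EY_v=\mu_lY_{e_1}$ for some real $\mu_l$. Evaluating this polynomial identity at $x=e_1+\sqrt{-1}\,e_2$, where $\sum_ix_i^2=0$, identifies $\mu_l$. By symmetry among the columns, for every $j$,

$$\mathbb E\big[\Pi_l(g_j^{\otimes k})\mid U\big]=\mu_l\,\Pi_l(u_j^{\otimes k}),\qquad\mu_l=\mathbb E\,|v|^{2l}(v_1+\sqrt{-1}\,v_2)^m. \tag{6}$$

To bound $\mu_l$ from below, note that $\mathbb E\operatorname{tr}P^2=d^2$ and $\mathbb E\operatorname{tr}P^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $\mathbb Ev_1=d^{-1}\mathbb E\operatorname{tr}P\ge\sqrt{d/3}$. Since $0\le v_1\le|v|$,

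$$\mathbb E|v|^{2l}v_1^m\ge\mathbb Ev_1^k\ge(d/3)^{k/2}.$$

The coordinates $v_2,\dots,v_d$ are exchangeable and $|v|=|g_1|$. Therefore

$$\big|\mu_l-\mathbb E|v|^{2l}v_1^m\big|\le k\,\mathbb E|v_2||v|^{k-1}\le\frac{k\,\mathbb E|v|^k}{\sqrt{d-1}}\le Cd^{(k-1)/2}.$$

Thus $\mu_l\ge cd^{k/2}$ once $d$ exceeds a constant.

Set $\Phi'=\sum_l\mu_l^{-1}\Phi\circ\Pi_l$. By Step 2, $\|\Phi'\|\le Cd^{-k/2}\|\Phi\|$. By (6),

$$\Phi(\mathcal T)=\mathbb E\Big[\Phi'\Big(\sum_j\lambda_jg_j^{\otimes k}\Big)\,\Big|\,U\Big].$$

Jensen's inequality and (5), applied to $\Phi'$, give $\|\Phi(\mathcal T)\|_{L^{2q}}\le C(q/d)^{(k-2)/2}\|\Phi\|$. ∎

### 5.4 Proof of Theorem 3.2

A standard Gaussian vector in $\mathbb R^d$ factors as $g=|g|u$, with $|g|$ independent of $u$. Hence, for a matricization of any degree $D$,

$$\|\Phi(u^{\otimes k})\|_{L^{2q}}\le d^{-kD/2}\|\Phi(g^{\otimes k})\|_{L^{2q}}. \tag{7}$$

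Take $A$ from (F2). Its $2k$ modes form two *copies* of $k$ modes each. By (7) and Proposition 5.1, it suffices to choose blocks for every pattern so that

$$q^{(s+t-b)/2}\|A(W_\pi)\|_{L^{2q}}\le Cd^2q^{k-2}\|\Phi\|. \tag{8}$$

Let $a$ be the number of pairs in $\Gamma$ that join the two copies. Let $\delta_v$ be the product of the identity matrices on the pairs inside copy $v$.

**Case $a=0$.** Intersect $S$ and $S'$ with each copy, and put Type I tensors on the nonempty intersections. Then $b\le4$, and $W_\pi$ is an outer product of one tensor on each copy. By (F1)–(F3), $\|A(W_\pi)\|_{L^{2q}}\le Cd^{b/2}\|\Phi\|$. Since $s+t\le2k$, the left side of (8) is at most $Cq^k(d/q)^{b/2}\|\Phi\|$. This proves (8), because $q\le d$.

**Case $a\ge1$.** Now $W_\pi$ need not factor over the copies, so we express it as an average of products. Pairing a random tensor with its conjugate for such a purpose is a device familiar from [21].

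Take the nonempty sets among $S,S'$ as the blocks, so that $b\le2$. On block $l$, use the Type II tensor

$$Z_l=d^{-1/2}\sum_{\alpha=1}^dY^{(1)}_{l,\alpha}\otimes Y^{(2)}_{l,\alpha},$$

split according to the copies. Independently, let $F$ and $H$ be standard complex Gaussian tensors of orders $b+1$ and $a+1$, with modes of length $d$. Define

$$\mathcal E_1=\delta_1\otimes\sum_{\alpha_1,\dots,\alpha_b,\gamma}F_{\alpha_1\dots\alpha_b\gamma}\,Y^{(1)}_{1,\alpha_1}\otimes\dots\otimes Y^{(1)}_{b,\alpha_b}\otimes H_\gamma,$$

$$\mathcal E_2=\delta_2\otimes\sum_{\alpha_1,\dots,\alpha_b,\gamma}\overline F_{\alpha_1\dots\alpha_b\gamma}\,Y^{(2)}_{1,\alpha_1}\otimes\dots\otimes Y^{(2)}_{b,\alpha_b}\otimes\overline H_\gamma.$$

The slices $H_\gamma$ and $\overline H_\gamma$ occupy the two ends of the $a$ joining pairs, in the same order.

Averaging $\mathcal E_1\otimes\mathcal E_2$ over $F$ forces the two lists of summation indices to agree. The mean of $\sum_\gamma H_\gamma\otimes\overline H_\gamma$ is $d$ times the product of the identity matrices on the joining pairs. Thus

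$$\mathbb E_{F,H}\,\mathcal E_1\otimes\mathcal E_2=d^{1+b/2}\,W_\pi.$$

By (F1), $\|\mathcal E_1\|_{\mathbb C}\|\mathcal E_2\|_{\mathbb C}$ is at most a product of $2b+4$ norms of standard Gaussian tensors. By (F3) and Hölder's inequality, this product has $L^{2q}$ norm at most $Cd^{b+2}$. Jensen's inequality and (F2) now give

$$\|A(W_\pi)\|_{L^{2q}}\le Cd^{1+b/2}\|\Phi\|.$$

In this case $s+t\le2k-2$, so the left side of (8) is at most $Cdq^{k-1}(d/q)^{b/2}\|\Phi\|$. As $b\le2$ and $q\le d$, (8) follows. ∎

### 5.5 Proofs of Corollaries 3.1 and 3.2

*Proof of Corollary 3.1.* Choose $\mathcal E$ of norm $\varepsilon$ with $\|\Phi(\mathcal E)\|_\sigma=\|\Phi\|\varepsilon^D$. For $D=1$, apply Theorem 3.1. For $D=2$, in the notation of (F2),

$$\Phi(u^{\otimes k}+\mathcal E)-\Phi(\mathcal E)=2B(\mathcal E,u^{\otimes k})+\Phi(u^{\otimes k}).$$

The linear matricization $2B(\mathcal E,\cdot)$ has norm at most $C\varepsilon\|\Phi\|$. Theorems 3.1 and 3.2 bound the two terms by $C\rho\varepsilon^2\|\Phi\|$ and $C\rho^2\varepsilon^2\|\Phi\|$. ∎

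*Proof of Corollary 3.2.* The lower bound follows from Theorems 3.1 and 3.2 with $q=\log N$ and $\mathcal T=u^{\otimes k}$.

For the upper bound, let $p=\max(1,\lfloor\log N/(2k^2)\rfloor)$. Split the coordinates into at most $2d/p$ groups of size at most $p$. Let $\mathcal N$ be the union of $1/2$-nets of the corresponding unit spheres, chosen so that $|\mathcal N|\le d\,5^p$. If $p=1$, use just the $d$ coordinate vectors. For every $y\in\mathbb R^d$, some $x\in\mathcal N$ satisfies $|\langle x,y\rangle|\ge\sqrt{p/(8d)}\,|y|$.

Let $\Phi(\mathcal T)$ be block diagonal, with blocks $\mathcal T(\mathbf I,\mathbf I,x_3,\dots,x_k)$ for $x_3,\dots,x_k\in\mathcal N$. Then $\|\Phi\|\le1$. The size is $d|\mathcal N|^{k-2}\le d^{k-1}N^{1/k}\le N$. Start from vectors attaining $\|\mathcal T\|_\sigma$ and replace the last $k-2$ of them, one at a time, by elements of $\mathcal N$. This gives

$$\|\Phi(\mathcal T)\|_\sigma\ge(p/(8d))^{(k-2)/2}\|\mathcal T\|_\sigma.$$

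Since $p\ge\log N/(4k^2)$, the case $D=1$ follows. For $D=2$, use $\Phi(\mathcal T)^T\Phi(\mathcal T)$. ∎

### 5.6 Proof of Theorem 3.3

Constants here may depend on $D$. Take $A$ from (F2), and fix a pattern $\pi$. We show that for arbitrary tensors $\eta,\xi$ of orders $s,t$ with entries in $\mathbb R^N$,

$$\Big|\sum_{i,i'}\xi[i']^TA_\pi[i,i']\eta[i]\Big|\le Cd^{D(m+2)/4}\|\Phi\||\eta||\xi|. \tag{9}$$

Cauchy–Schwarz over the shared index $j$ then gives $\beta_{\pi,n}\le Cd^{D(m+2)/4}\|\Phi\|$ for every $n$. The theorem follows from Lemma 5.1 and (7).

The modes form $D$ copies of $k$ modes. Let $\delta_v$ again be the product of the identity matrices on the pairs inside copy $v$. Group the other modes of that copy into *bundles*: those in $S$, those in $S'$, and, for each $w\ne v$, those paired with copy $w$. After empty bundles are discarded, copy $v$ has $m_v\le m$ bundles. Suppose that in total $o$ bundles lie in $S$ and $o'$ lie in $S'$, and call these bundles *open*. The remaining bundles are matched by $\Gamma$ into $\ell$ pairs, and

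$$2\ell+o+o'=\sum_vm_v\le Dm.$$

Attach an independent matrix $H\in\mathbb R^{d^a\times d}$ with independent $N(0,1/d)$ entries to each open bundle and to each matched pair, where $a$ is the number of modes in the bundle. The two bundles of a matched pair share their matrix, with modes identified through $\Gamma$. Note that $\mathbb EHH^T=\mathbf I$.

Let $F_1,\dots,F_D$ be independent real standard Gaussian tensors, where $F_v$ has one mode of length $d$ for each bundle of copy $v$. Let $\mathcal E_v$ be the outer product of $\delta_v$ with the tensor obtained by applying the attached matrices to the modes of $F_v$. By (F1)–(F3) and Hölder's inequality, the matrix $X=A(\mathcal E_1\otimes\dots\otimes\mathcal E_D)$ satisfies

$$\|X\|_{L^2}\le Cd^{D/2}\|\Phi\|.$$

Next, contract $F_1,\dots,F_D$ along the $\ell$ matched pairs. The result is a $d^o\times d^{o'}$ matrix. Apply the matrices of the open bundles to it, and call the resulting $d^s\times d^t$ matrix $Y$. Averaging first over the $F_v$ and then over the matrices $H$, we find

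$$\mathbb E\big[Y[i,i']\,\mathcal E_1\otimes\dots\otimes\mathcal E_D\big]=\delta_\Gamma\otimes e_i\otimes e_{i'}.$$

The same averaging shows that the entries of $Y$ are orthogonal in $L^2$, each with second moment $d^\ell$.

Put $V=\sum_{i,i'}Y[i,i']\,\xi[i']\eta[i]^T$. The sum in (9) equals $\mathbb E\langle X,V\rangle$. Moreover,

$$\mathbb E|V|^2=d^\ell|\eta|^2|\xi|^2,\qquad\operatorname{rank}V\le\operatorname{rank}Y\le d^{(o+o')/2}.$$

Since $|\langle X,V\rangle|\le\|X\|_\sigma\sqrt{\operatorname{rank}V}\,|V|$, the left side of (9) is at most

$$Cd^{D/2+(2\ell+o+o')/4}\|\Phi\||\eta||\xi|.$$

This proves (9). ∎

### 5.7 Proof of Theorem 4.1

We may assume $\varepsilon\le1/100$. Every answer to $\Phi_x$ lies within $\varepsilon$ of

$$\Phi_x(\mathcal T)=\sum_j\lambda_j\langle x,u_j\rangle^{k-2}u_ju_j^T.$$

Suppose a vector is recorded. By (F5), the top singular value of $\Phi_v(\mathcal T)$ is simple, so its singular vector is some $\pm u_j$. The recorded vector is within Loss $3\varepsilon$ of this $u_j$. Two recorded vectors therefore have Loss below $1$ exactly when they approximate the same factor. It remains to show that every factor is recorded.

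Fix $j$. Write $x=g/|g|$ with $g$ standard Gaussian, using coordinates in an orthonormal basis that extends the factors. Consider the event

$$g_j\ge4\kappa\sqrt q,\qquad\max_{i\ne j}|g_i|\le2\sqrt q,\qquad\sum_{i\ne j}g_i^2\le4d.$$

The last two conditions hold together with probability at least $1-2(d-1)/d^2-1/4>1/4$, independently of the first. So the event has probability at least $e^{-C_1q}$, with $C_1$ depending only on $\kappa$.

On this event, $x_j\ge\frac12\sqrt{q/d}$ and $|x_i|\le x_j/(2\kappa)$ for $i\ne j$. Hence $\Phi_x(\mathcal T)$ has top singular vector $u_j$ and gap at least $2^{1-k}(q/d)^{(k-2)/2}$. By (F5), $\operatorname{Loss}(v,u_j)\le\delta$, where $\delta$ can be made as small as we wish by decreasing $c$.

The singular value of $\Phi_v(\mathcal T)$ belonging to $u_j$ is then at least $(1-\delta)^{k-2}$, and all others are at most $\kappa\delta$. For small $c$ the answer passes the test, and a vector near $u_j$ is recorded. If $R\ge e^{(C_1+1)q}$, the probability that some factor is missed is at most $d\exp(-e^q)\le1/d$. ∎

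### 5.8 Proof of Theorem 4.2

We use the usual adversary for statistical queries [22]. The right side of (2) is at least $\|\Phi\|\varepsilon^D$. This is immediate for $D=1$. For $D=2$ it follows from

$$\Phi(\mathcal T+\mathcal E)+\Phi(\mathcal T-\mathcal E)-2\Phi(\mathcal T)=2\Phi(\mathcal E).$$

Answer each query with the zero matrix when that is legal, and with $\Phi(\mathcal T)$ otherwise.

Fix the random choices of the method, and consider its run when all answers are zero. The queries and outputs of this run do not depend on $\mathcal T$. Apply Theorem 3.1 or 3.2 to each of these queries with $q=\log(QNd)$. Except with probability $Qe^{-q}\le1/d$, all of them satisfy $\|\Phi(\mathcal T)\|_\sigma\le\|\Phi\|\varepsilon^D$. In that case the actual run is the all-zero run.

For a fixed unit vector $\hat u$, we have $\mathbb P(|\langle\hat u,u_j\rangle|>z)\le2e^{-dz^2/2}$. Take $z=\sqrt{6\log d/d}$. A union bound over at most $d^2$ pairs of outputs and factors adds at most $2/d$ to the exceptional probability. ∎

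## 6 Conclusion

The exponent $(k-2)/2$ in the noise assumption of Wang and Song is shared by the best linear and quadratic matricizations of polynomial size. Larger matrices and adaptive choices help only through the logarithm of their size and number, and random slices already attain that trade-off.

Our results have two limitations. We do not know whether Theorem 3.3 is sharp for $D\ge3$. Also, Definition 4.1 does not cover arguments that use more about the noise than the spectral norm of each image, nor semidefinite programs with auxiliary variables. A polynomial improvement of the worst-case tolerance in polynomial time must use higher degree or step outside this model.
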